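# Spurious impact points in Bayesian functional regression: design, overconfidence and non-replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian RKHS regression explains a scalar response through the values of a random curve at finitely many impact points, whose number and positions are inferred from the data. We ask what these points estimate when the response depends on the whole curve, as in the classical $L^2$-model, and we answer the question for Gauss–Markov regressors. First, the posterior creates an explicit multiple of $(n/\log n)^{1/3}$ points and arranges them, gap by gap, in the optimal sampling design of Sacks and Ylvisaker. Second, it is certain of their positions: two posterior draws agree on almost all points up to a vanishing fraction of the spacing. Third, the positions are produced by the noise: the posteriors from two independent samples agree exactly at chance level. In consequence, credible balls have vanishing coverage, and averaging the posterior means of $k$ disjoint subsamples multiplies the squared error of the Bayes estimator by $k^{-1/3}$.

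**Keywords:** functional regression · impact points · reproducing kernel Hilbert space · posterior asymptotics · optimal design · reproducibility

## 1 Introduction

When a scalar response $Y$ is to be predicted from a curve $X$, it is attractive to single out a few instants at which the curve matters. This leads to the impact points model
$$Y=\alpha+\sum_{j=1}^p\beta_jX(t_j)+\varepsilon. \tag{1.1}$$
Berrendero, Coín and Cuevas (2023) place a prior on $p$, on the times $t_j$ and on the coefficients $\beta_j$. They regard it as a prior on a dense subspace of the reproducing kernel Hilbert space (RKHS) of $X$, and they use the posterior of the times for variable selection. Their theory assumes that the truth has the form (1.1). Their experiments also include responses generated by the $L^2$-model $Y=\alpha+\int\beta X+\varepsilon$, and the method predicts well there too.

In those experiments the procedure reports impact points although none exist. How many does it report, where are they, and does the posterior reveal that they are not real? One might expect the positions to be diffuse, because sliding all the points by half a spacing gives an equally good approximation of the integral. We prove that the posterior instead commits to one of these arrangements, and that another sample makes it commit to an unrelated one.

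#### Earlier work

The model with both an integral term and impact points is that of Kneip, Poß and Sarda (2016). McKeague and Sen (2010) study the least squares fit of one impact point under an $L^2$ truth, and Berrendero, Cholaquidis and Cuevas (2024) prove consistency for prescribed grids of growing size. Berrendero, Coín and Cuevas (2026) allow a general RKHS truth under a related prior, in order to bound the posterior probability of a null hypothesis. The best placement of points for approximating a *known* integral goes back to Sacks and Ylvisaker (1966); see also Ritter (1996).

For our regressors the problem resembles fitting a step function with free knots to a smooth signal. Upper bounds on the rate of convergence are well known there (Boysen et al., 2009; Belitser and Serra, 2014; Ročková and Rousseau, 2021). The closest result is due to Rousseau and Szabó (2020). For sieve priors they determine the posterior dimension up to constant factors, and they show in regression on a fixed basis that credible balls can fail because of bias. We obtain exact constants and the local arrangement of the knots, and we find that the error varies from sample to sample, so that averaging reduces it. Overconfident choice among finitely many equally wrong models is analyzed by Yang and Zhu (2018) and Huggins and Miller (2023). In our problem the posterior is consistent, and the choice concerns a diverging number of continuous parameters. We know of no counterpart of Theorems 2 and 3 for impact points or free knots.

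Two ideas in the proofs come from disordered systems. The use of Gaussian integration by parts to show that two draws from a random measure overlap is standard in that field (Comets and Cranston, 2013; Bates and Chatterjee, 2020). The argument that a slow deformation is too cheap for order to survive in a random environment follows Imry and Ma (1975) and Aizenman and Wehr (1990).

#### Some notation

We write $\tau=(t_1,\dots,t_p)$, $\theta=(p,\tau,\beta_1,\dots,\beta_p)$ and $\mu_\theta(X)=\sum_j\beta_jX(t_j)$. Linear functionals of $X$ carry the inner product $\langle\mu,\mu'\rangle=\mathbb E[\mu(X)\mu'(X)]$. By Loève's isometry this is the RKHS inner product of the corresponding slope functions. Convergence in probability refers to the joint law of the data and the posterior draws.

#### Organization of the article

Section 2 specifies the model and the prior, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

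## 2 The impact points posterior under an $L^2$ truth

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\alpha_0+\mu_0(X)+\varepsilon,\qquad \mu_0(X)=\int_0^1\beta_0(t)X(t)\,dt+\sum_{k=1}^q c_kX(s_k),$$
and $\varepsilon\sim\mathcal N(0,\sigma_0^2)$ is independent of $X$, with $\sigma_0>0$. The points $s_k\in(0,1)$ are distinct and $c_k\ne0$. The pure $L^2$-model is the case $q=0$.

**Condition 1 (Data).** The function $\beta_0$ is Lipschitz and not identically zero. The regressor is $X(t)=a(t)B(v(t))$, where $B$ is a standard Brownian motion, $a$ and $v'$ are positive and Lipschitz on $[0,1]$, and $0\le v(0)<v(1)=1$.

We call $\kappa=a^2v'$ the local variance of $X$. Brownian motion has $\kappa=1$, and the Ornstein–Uhlenbeck process with kernel $e^{-|t-s|}$ has $\kappa=2$.

#### Prior distributions

We fit (1.1) with $\mathcal N(0,\sigma^2)$ errors. As in Berrendero et al. (2023), given $p$ the variables $t_j\sim\mathcal U[0,1]$ and $\beta_j\sim\mathcal N(0,\eta^2)$ are independent, and $\alpha$ has a flat prior.

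**Condition 2 (Prior).**

(i) The prior on $p$ satisfies $\Pi(p)\le Ce^{-cp}$ for some $C,c>0$, and $\log\Pi(p)/(p\log p)\to-\rho$ for some $\rho\in[0,\infty)$.

(ii) The variance $\sigma^2$ is independent of the other parameters. It has a bounded probability density $\varpi$ that is continuous and positive at $\sigma_0^2$.

Geometric priors have $\rho=0$ and Poisson priors have $\rho=1$. Part (ii) admits the density proportional to $1/\sigma^2$ on a compact interval around $\sigma_0^2$. Some such restriction is needed: the untruncated version gives an improper posterior when $p$ is unbounded, since large models interpolate the data.

We denote the marginal posterior of $\theta$ by $\Pi_n$ and the posterior mean of $\mu_\theta$ by $\hat\mu_n$.

## 3 Posterior asymptotics

Conditions 1 and 2 are assumed throughout. Define
$$\Lambda=\int_0^1(\kappa\beta_0^2)^{1/3}dt,\qquad \nu(dt)=\Lambda^{-1}(\kappa\beta_0^2)^{1/3}dt,$$
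$$p_n=\Lambda\left(\frac{n}{4(1+\rho)\sigma_0^2\log n}\right)^{1/3},\qquad r_n^2=\frac{\Lambda^3}{12p_n^2}.$$

### 3.1 The posterior selects an optimal design

**Theorem 1.** *Let $\theta\sim\Pi_n$, and let $I_0,\dots,I_p$ be the intervals into which its times divide $[0,1]$. Then, in probability,*
$$\frac p{p_n}\to1,\qquad \frac1{p_n}\sum_{j=0}^p\big|p_n\nu(I_j)-1\big|\to0,\qquad \frac{\|\mu_\theta-\mu_0\|}{r_n}\to1.$$

The second limit implies that the empirical distribution of the times converges to $\nu$. It also says that almost all gaps have the same $\nu$-mass, which is false for independent draws from $\nu$. The measure $\nu$ is the Sacks–Ylvisaker design, and $\Lambda^3/(12p^2)$ is their minimal asymptotic squared error with $p$ points. The posterior finds this design without knowing $\kappa$ or $\beta_0$.

The exact contraction rate is therefore $(\log n/n)^{1/3}$, however smooth $\beta_0$ is. For the Brownian $L^2$ experiment of Berrendero et al. (2023), with $\beta_0(t)=\log(1+4t)$ and $\sigma_0^2=0.5$, a Poisson prior gives $p_{200}\approx2$, and $p_n$ reaches 10 only near $n=45{,}000$. Although the formula is asymptotic, it suggests that a small posterior number of components is weak evidence for a sparse truth.

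### 3.2 Certainty within a sample

We measure time in units of the local spacing by $Q_n(t)=p_n\nu[0,t]$. The agreement of $\tau$ with another design $\tau'$ is
$$R_\delta(\tau,\tau')=\frac1p\,\#\{j:\operatorname{dist}_n(t_j,\tau')\le\delta\},\qquad \operatorname{dist}_n(t,\tau')=\min_k|Q_n(t)-Q_n(t_k')|.$$
If two unit lattices differ by a uniform random shift, their expected agreement is $2\delta$ for $\delta<1/2$. We call this chance level.

**Theorem 2.** *Let $\theta,\theta'$ be conditionally independent draws from the same posterior. For every $\delta>0$, in probability,*
$$R_\delta(\tau,\tau')\to1\qquad\text{and}\qquad\frac{\|\mu_\theta-\hat\mu_n\|}{r_n}\to0.$$

In particular, to first order the posterior mean predicts no better than a single draw.

### 3.3 Chance agreement between samples

**Theorem 3.** *Let $\theta$ and $\theta^*$ be drawn independently from the posteriors of two independent samples of size $n$, with posterior means $\hat\mu_n$ and $\hat\mu_n^*$. For every $0<\delta<1/2$, in probability,*
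$$R_\delta(\tau,\tau^*)\to2\delta\qquad\text{and}\qquad\frac{\langle\hat\mu_n-\mu_0,\hat\mu_n^*-\mu_0\rangle}{r_n^2}\to0.$$

The three theorems have the following consequences for selection, uncertainty quantification and prediction.

**Corollary 4.**

(i) *For some $\delta_n\to0$, the posterior and one draw from it determine $(1+o_P(1))p_n$ disjoint intervals, each of $\nu$-mass at most $2\delta_n/p_n$ and each containing an impact point with posterior probability at least $1-\delta_n$. Only $o_P(p_n)$ of them contain a point of $\tau^*$.*

(ii) *Each genuine point is recovered: $\min_j|t_j-s_k|=O_P(p_n^{-2})$.*

(iii) *The smallest ball centered at $\hat\mu_n$ with a given credibility in $(0,1)$ covers $\mu_0$ with probability tending to zero, even if its radius is multiplied by any constant.*

(iv) *Fix $k$, and let $\hat\mu_n^{(k)}$ be the average of the posterior means of $k$ disjoint subsamples of size $\lfloor n/k\rfloor$. Then, in probability,*
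$$\frac{\|\hat\mu_n^{(k)}-\mu_0\|^2}{\|\hat\mu_n-\mu_0\|^2}\to k^{-1/3}.$$

By part (iv), the Bayes estimator can be improved by an arbitrarily large factor at every truth satisfying Condition 1. A similar gain for isotonic estimators was found by Banerjee, Durot and Sen (2019). As in their work, the gain concerns a fixed truth, and we do not claim it uniformly.

## 4 Conclusion

When the response depends on the whole curve, the sampled impact points act as the nodes of an optimal quadrature rule. Their number and density are reproducible, and they estimate $(\kappa\beta_0^2)^{1/3}$ up to scale. Almost none of their individual positions is reproducible, although the posterior is sharply concentrated on them. A narrow peak in the posterior of the times is therefore not sufficient evidence that an instant is special. Comparing the posteriors of disjoint subsamples provides a check, and averaging them improves prediction.

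The results are first-order limits for fully observed curves, and several error terms in the proofs decay only logarithmically. They do not cover fractional or smooth regressors, or the logistic model.

## References

Aizenman, M. and Wehr, J. (1990). "Rounding effects of quenched randomness on first-order phase transitions." *Comm. Math. Phys.*, 130: 489–528.

Banerjee, M., Durot, C. and Sen, B. (2019). "Divide and conquer in nonstandard problems and the super-efficiency phenomenon." *Ann. Statist.*, 47: 720–757.

Bates, E. and Chatterjee, S. (2020). "Localization in Gaussian disordered systems at low temperature." *Ann. Probab.*, 48: 2755–2806.

Belitser, E. and Serra, P. (2014). "Adaptive priors based on splines with random knots." *Bayesian Anal.*, 9: 859–882.

Berrendero, J. R., Cholaquidis, A. and Cuevas, A. (2024). "On the functional regression model and its finite-dimensional approximations." *Statistical Papers*.

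Berrendero, J. R., Coín, A. and Cuevas, A. (2023). "A Bayesian approach to functional regression: theory and computation." arXiv:2312.14086.

Berrendero, J. R., Coín, A. and Cuevas, A. (2026). "A Bayesian one-sample test for the mean of functional data." arXiv:2610.05512.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). "Consistencies and rates of convergence of jump-penalized least squares estimators." *Ann. Statist.*, 37: 157–183.

Comets, F. and Cranston, M. (2013). "Overlaps and pathwise localization in the Anderson polymer model." *Stochastic Process. Appl.*, 123: 2446–2471.

Huggins, J. H. and Miller, J. W. (2023). "Reproducible model selection using bagged posteriors." *Bayesian Anal.*, 18: 79–104.

Imry, Y. and Ma, S.-K. (1975). "Random-field instability of the ordered state of continuous symmetry." *Phys. Rev. Lett.*, 35: 1399–1401.

Kneip, A., Poß, D. and Sarda, P. (2016). "Functional linear regression with points of impact." *Ann. Statist.*, 44: 1–30.

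McKeague, I. W. and Sen, B. (2010). "Fractals with point impact in functional linear regression." *Ann. Statist.*, 38: 2559–2586.

Ritter, K. (1996). "Asymptotic optimality of regular sequence designs." *Ann. Statist.*, 24: 2081–2096.

Ročková, V. and Rousseau, J. (2021). "Ideal Bayesian spatial adaptation." arXiv:2105.12793.

Rousseau, J. and Szabó, B. (2020). "Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors." *Ann. Statist.*, 48: 2155–2179.

Sacks, J. and Ylvisaker, D. (1966). "Designs for regression problems with correlated errors." *Ann. Math. Statist.*, 37: 66–89.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Z. and Zhu, T. (2018). "Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees." *Proc. Natl. Acad. Sci. USA*, 115: 1854–1859.

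## Appendix A. Proofs

The constants $C,c>0$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. The $O$ and $o$ bounds asserted w.o.p. are deterministic and uniform over the indicated sets.

### A.1 Reductions and notation

*Scale and intercept.* Dividing $Y$ by $\sigma_0$, we assume $\sigma_0=1$. Apply to the sample an orthogonal matrix whose first row is constant. Integrating out $\alpha$ removes the first transformed observation, and by Gaussianity the other $n-1$ are i.i.d. from the model without intercept. Since $p_{n-1}/p_n\to1$, we may drop the intercept and call the sample size $n$ again.

*The Brownian clock.* Put $v_0=v(0)$, $x_j=v(t_j)$ and $\gamma_j=a(t_j)\beta_j$. Define $b$ by $b\circ v=a\beta_0/v'$, with $b=0$ on $[0,v_0)$. Then $\mu_\theta(X)=\int g_\theta\,dB$ and $\mu_0(X)=\int g_0\,dB$, where
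$$g_\theta=\sum_j\gamma_j\mathbf 1_{[0,x_j]},\qquad g_0(x)=\int_x^1b+\sum_kc_ka(s_k)\mathbf 1_{[0,v(s_k)]}(x).$$
From now on $\tau$, $\nu$, $Q_n$ and the *cells* $I_j$ refer to the variable $x\in[0,1]$, and norms and inner products are those of $L^2[0,1]$. The length of $I_j$ is $h_j$. Given $p$, the pairs $(x_j,\gamma_j)$ are i.i.d. on $[v_0,1]\times\mathbb R$ with density
$$\exp\{-m_1(x)-m_2(x)\gamma^2\}, \tag{A.1}$$
where $m_1$ and $m_2>0$ are Lipschitz.

Set
$$\ell=\Big(\frac{\log n}n\Big)^{1/3},\quad N=n\ell^2=\frac{\log n}\ell,\quad\lambda=\frac{1+\rho}3,\quad\psi=\Big(\frac{b^2}{12\lambda}\Big)^{1/3},\quad D=\int\psi.$$
Then $\nu$ has density $\psi/D$, $p_n=D/\ell$ and $r_n^2=\lambda D\ell^2$. The open set
$$O=\{x\in(v_0,1):b(x)\ne0\}\setminus\{v(s_1),\dots,v(s_q)\}$$
has full $\nu$-measure.

*Projection.* Let $P_\tau$ be the orthogonal projection onto the span of the $\mathbf 1_{[0,x_j]}$. It averages a function over each of $I_0,\dots,I_{p-1}$ and returns zero on $I_p$. We use the orthogonal decomposition
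$$u_\theta:=g_\theta-g_0=e_\tau+w_\theta,\qquad e_\tau=P_\tau g_0-g_0.$$
Let $\|f\|_V$ be the supremum norm of $f$ plus its total variation. Then $\|P_\tau f\|_V\le2\|f\|_V$, so $\|e_\tau\|_V\le C$.

*Likelihood.* Let $\xi\sim\mathcal N(0,I_n)$ be the vector of errors and let $Z(f)=(\int f\,dB_i)_{i\le n}$. For $f$ of bounded variation the integrals are defined pathwise, by parts. With known variance the likelihood ratio is
$$L(\theta)=\exp\{\xi\cdot Z(u_\theta)-\tfrac12|Z(u_\theta)|^2\},\qquad\mathbb EL(\theta)=1.$$

### A.2 Bounds for the noise and the prior

**Lemma A.1.** (i) *Let $\mathcal F_n$ be a deterministic class of functions with $\|f\|_V\le n^3$, covered by $e^{k_n}$ balls of radius $n^{-50}$, where $\sqrt N\le k_n\le n$. W.o.p., for all $f,f'\in\mathcal F_n$,*
$$|\xi\cdot Z(f)|\le C\sqrt{nk_n}\,\|f\|+1,$$
$$|Z(f)\cdot Z(f')-n\langle f,f'\rangle|\le C\sqrt{nk_n}\,\|f\|\|f'\|+1.$$
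*The second bound also holds when $f'$ is any single deterministic function with $\|f'\|\le1$.*

(ii) *For fixed $M$, w.o.p.,*
$$\sup\{|\xi\cdot Z(f)|:\|f\|_V\le M,\ \|f\|\le M\ell\}\le C\sqrt{n\ell}=o(N).$$

*Proof.* (i) On a $2n^{-50}$-net inside $\mathcal F_n$, use Bernstein's inequality for products of Gaussian variables and a union bound. W.o.p. every $B_i$ has $\frac13$-Hölder constant at most $n$. Comparing $B_i$ with its linear interpolant of mesh $n^{-45}$ then gives
$$|Z_i(f)|\le n^{31}\|f\|+Cn^{-14}\|f\|_V.$$
Hence replacing a function by its net point changes each $Z_i$ by at most $n^{-10}$. The other factors in the products are w.o.p. at most $n^4$, so the total change is $o(1)$.

(ii) Given $\xi$, the process $\xi\cdot Z(f)/|\xi|$ is Gaussian with covariance $\langle f,f'\rangle$. Uniformly bounded monotone functions have $L^2$-entropy at most $C/\epsilon$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5), and therefore so does our class. Dudley's inequality bounds the expected supremum by $C\int_0^{M\ell}\epsilon^{-1/2}d\epsilon\le C\sqrt\ell$. By Gaussian concentration, an excess of $\sqrt\ell$ has probability at most $e^{-c/\ell}$. Finally, $|\xi|\le2\sqrt n$ w.o.p. ∎

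Step functions bounded by $n$ with at most $k\le CN$ jumps have entropy $O(k\log n)$ at any radius that is a fixed power of $1/n$. We apply part (i) to such classes and to their translates by $g_0$.

**Lemma A.2.** *For all $p$ and $r>0$, $\Pi(\|u_\theta\|\le r\mid p)\le(Cr)^p$.*

*Proof.* Given $\tau$, the values of $g_\theta$ on $I_0,\dots,I_{p-1}$ are a volume-preserving linear image of $\gamma$, so their density is at most $C^p$. The event confines them to an ellipsoid of volume at most
$$(Cr)^p\,\Gamma(p/2+1)^{-1}\prod_{j<p}h_j^{-1/2}.$$
By Dirichlet's integral, the prior mean of the last product is at most $C^pp!/\Gamma(p/2+1)$. Now use $p!\le2^p\Gamma(p/2+1)^2$. ∎

Condition 2 also gives, for any fixed $M$ and $C$,
$$\log\{\Pi(p)(C\ell)^p\}\le-\lambda p\ell N+o(N)\quad\text{uniformly in }p\le M/\ell, \tag{A.2}$$
with equality when $p$ is of order $1/\ell$. Indeed, in this range $p\log p=p\log(1/\ell)+O(1/\ell)$, and $\log(1/\ell)\sim\frac13\log n$.

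### A.3 Geometry of efficient designs

Define
$$J_n(\tau)=\frac{\|e_\tau\|^2}{2\ell^2}+\lambda p\ell,\qquad J_*=\tfrac32\lambda D,\qquad z_j=p_n\nu(I_j).$$
A deterministic sequence of designs $\tau=\tau_n$ is *efficient* if $J_n(\tau)\to J_*$.

For $x$ in a cell $I_j$ of positive mass, define the *phase*
$$\Phi_\tau(x)=\nu(I_j\cap[0,x])/\nu(I_j),$$
and set it to zero elsewhere. It is uniform on $[0,1]$ under $\nu$. Put $\zeta=\operatorname{sgn}(b)\sqrt{\psi/D}$, so that $\zeta^2dx=d\nu$.

**Lemma A.3.** (i) *If $H\subset O$ is compact and $M$ is fixed, then for large $n$ the bound $\|e_\tau\|\le M\ell$ implies $\sum_{I_j\cap H\ne\emptyset}h_j^3\le C\ell^2$.*

(ii) *Every sequence of designs has $\liminf J_n(\tau)\ge J_*$.*

(iii) *An efficient sequence satisfies*
$$\ell\sum_j|z_j-1|\to0,\qquad p/p_n\to1,\qquad\big\|e_\tau/r_n-\sqrt{12}\,\zeta\,(\Phi_\tau-\tfrac12)\big\|\to0.$$

*Proof.* Let $\mathcal H$ index the cells that meet $H$. Choose $r>0$ so that the closed $r$-neighborhood of $H$ lies in $O$. A cell in $\mathcal H$ contains an interval of length $\min(h_j,r)$ on which $e_\tau'=b$ has constant sign and is bounded away from zero. Thus $\int_{I_j}e_\tau^2\ge c\min(h_j,r)^3$, which proves (i).

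For (ii) and (iii) we may assume that $J_n(\tau)$ is bounded. By (i), the cells in $\mathcal H$ shrink uniformly and exclude $I_0$ and $I_p$. On each of them $b$ is constant up to a factor $1+o(1)$, so
$$\int_{I_j}e_\tau^2=(1+o(1))\frac{b^2h_j^3}{12}=(1+o(1))\lambda\ell^3z_j^3.$$
Since $\frac12z^3+1-\frac32z=\frac12(z-1)^2(z+2)\ge(z-1)^2$ for $z\ge0$, we obtain
$$\frac{J_n(\tau)}\lambda\ge\frac32\int_H\psi+\ell\sum_{j\in\mathcal H}(z_j-1)^2+\ell\,\#\mathcal H^c-o(1).$$
Letting $H$ increase to $O$ proves (ii).

For an efficient sequence, combine this inequality with $\ell\sum_{j\notin\mathcal H}z_j\le\int_{H^c}\psi$ and the Cauchy–Schwarz inequality. This gives $\ell\sum|z_j-1|\to0$. As $\sum z_j=p_n$, we get $p/p_n\to1$, and then $J_n\to J_*$ gives $\|e_\tau\|/r_n\to1$.

Let $f=\sqrt{12}\,\zeta(\Phi_\tau-\frac12)$, which is uniformly bounded and has norm one. On cells of $\mathcal H$ with $z_j\le2$,
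$$e_\tau=bh_j(\Phi_\tau-\tfrac12)+o(\ell)=r_nz_jf+o(\ell).$$
Hence $e_\tau/r_n-f\to0$ in Lebesgue measure on $O$. This difference is bounded in $L^2$, and $f=0$ almost everywhere outside $O$. It follows that $\langle e_\tau/r_n-f,f\rangle\to0$. Together with the convergence of the norms, this proves the last claim. ∎

**Lemma A.4.** *Let $\tau,\tau'$ be efficient and $T\sim\nu$. Let $\Delta\in[0,1)$ equal $\Phi_{\tau'}(T)-\Phi_\tau(T)$ modulo 1, and write $\{\cdot\}$ for the fractional part.*

(i) *If $T'$ is a random point of $O$ and $y_n=Q_n(T')-Q_n(T)$ is bounded, then $\Phi_\tau(T')-\Phi_\tau(T)-y_n\to0$ modulo 1, in probability.*

(ii) *For bounded continuous $G$,*
$$\frac1p\sum_jG(\operatorname{dist}_n(x_j,\tau'))=\mathbb E_TG(\min(\Delta,1-\Delta))+o(1).$$

(iii) *For continuous $G$ on $[0,1]^2$,*
$$\int G(\Phi_\tau,\Phi_{\tau'})\,d\nu=\mathbb E_T\int_0^1G(y,\{y+\Delta\})\,dy+o(1).$$

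*Proof.* The index $j(T)$ of the cell containing $T$ has probabilities $z_j/p_n$. By Lemma A.3 it is asymptotically uniform in total variation, and $z_{j(T)+i}\to1$ in probability for each fixed integer $i$. In the coordinate $Q_n-Q_n(T)$, the design $\tau$ is therefore within $o_P(1)$ of the lattice $\mathbb Z-\Phi_\tau(T)$ on bounded windows. The same holds for $\tau'$. This proves (i). Applied to the left endpoint of the cell of $T$, it also proves (ii).

For (iii), take an independent $U\sim\mathcal U[0,1]$ and define $T'$ by $Q_n(T')=Q_n(T)+U$, with $T'=T$ if there is no solution. The law of $T'$ is within $O(1/p_n)$ of $\nu$ in total variation. By (i), its two phases are within $o_P(1)$ of $(V,\{V+\Delta\})$ modulo 1, where $V=\{\Phi_\tau(T)+U\}$ is uniform and independent of $\Delta$. Both coordinates are uniform, so the qualification "modulo 1" can be dropped. ∎

Taking $G(y,y')=12(y-\frac12)(y'-\frac12)$ and using Lemma A.3(iii) gives
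$$\langle e_\tau,e_{\tau'}\rangle/r_n^2=1-6\,\mathbb E_T[\Delta(1-\Delta)]+o(1). \tag{A.3}$$

### A.4 Localization of the posterior

For a constant $M$, let
$$A=\{\theta:p\le M/\ell,\ \|u_\theta\|\le M\ell,\ |\gamma|^2\le MN\}.$$
Apply Lemma A.1(i) with $k_n=CN$. W.o.p., for all $f,f'$ among the functions $u_\theta,e_\tau,w_\theta$ with $\theta\in A$,
$$|\xi\cdot Z(f)|\le CN,\qquad Z(f)\cdot Z(f')=n\langle f,f'\rangle+O(\log n). \tag{A.4}$$

**Lemma A.5.** *The constant $M$ can be chosen so that the following hold.*

(i) *For every $\epsilon>0$, w.o.p. $\int L\,d\Pi\ge e^{-(J_*+\epsilon)N}$.*

(ii) *W.o.p. $\int_{A^c}(1+\|u_\theta\|)L\,d\Pi\le e^{-(J_*+1)N}$.*

(iii) *Let $\tilde\Pi_n$ be the probability measure proportional to $\mathbf 1_AL\,d\Pi$. Its total variation distance from $\Pi_n$ is $o_P(1)$, and the means of $u_\theta$ under the two measures differ by $o_P(\ell)$ in norm.*

*Proof.* *Lower bound.* Cut $[v_0,1]$ at $m=\lceil\ell^{-1}\int_{v_0}^1(\psi+\epsilon)\rceil$ points into intervals of equal $(\psi+\epsilon)$-mass. Consider the parameters with $p=m+q$ such that:

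- $x_1,\dots,x_m$ lie, in some order, within $\ell/\log n$ of the respective cut points;
- $|x_{m+k}-v(s_k)|\le1/n$ for $k\le q$;
- $\sup|w_\theta|\le\ell/\log n$.

Their coefficients are bounded. Their prior probability is thus at least
$$\Pi(p)\,m!\,(c\ell/\log n)^{m+p}(c/n)^q=\exp\{-\lambda p\ell N+o(N)\}.$$

The last $q$ points approximate the jump part of $g_0$ within $O(n^{-1/2})=o(\ell)$. The first $m$ points approximate the continuous part with squared error at most $(1+o(1))\lambda\ell^3$ on each inner cell and $O(\ell^3)$ on the two outer cells. Hence $\|u_\theta\|^2\le\lambda p\ell^3+o(\ell^2)$, and also $\|u_\theta\|_V\le C$. Lemma A.1 yields $\log L\ge-\frac12\lambda p\ell N-o(N)$ w.o.p. Since $p\ell\le D+\epsilon+o(1)$ and $\epsilon$ is arbitrary, (i) follows.

*Upper bound.* Let
$$E=\{p>M_1N\}\cup\{p\le M_1N,\ |\gamma|^2>M_2N\}\cup\{p>M_3/\ell,\ \|u_\theta\|\le n^{-1/4}\}.$$
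Use Condition 2, a chi-square tail bound and Lemma A.2 for the three sets, respectively. For suitable $M_1,M_2,M_3$ they give $\Pi(E)\le e^{-2(J_*+3)N}$. We have $\mathbb EL=1$ and $\int\|u_\theta\|^2d\Pi<\infty$. By the Cauchy–Schwarz and Markov inequalities, $E$ contributes w.o.p. at most $e^{-(J_*+2)N}$ to the integral in (ii).

Take $M\ge\max(M_2,M_3)$. Outside $E\cup A$ we have $|\gamma|^2\le M_2N$, and one of two cases occurs:

- $p\le M_1N$ and $\|u_\theta\|>n^{-1/4}$;
- $p\le M_3/\ell$ and $\|u_\theta\|>M\ell$.

Apply Lemma A.1(i) with $k_n=CN\log n$ in the first case and $k_n=CN$ in the second, where $C$ does not depend on $M$. For large $M$ we get, w.o.p.,
$$\log L\le-n\|u_\theta\|^2/4\le-M^2N/4\quad\text{outside }E\cup A. \tag{A.5}$$
This proves (ii).

*Unknown variance.* Define the decreasing function
$$\mathcal G(y)=\int s^{-n/2}e^{-y/(2s)}\varpi(s)\,ds=\Gamma(\tfrac n2-1)(y/2)^{1-n/2}\,\mathbb E\varpi(y/\chi^2_{n-2}).$$
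The posterior $\Pi_n$ is proportional to $L^*d\Pi$, where
$$L^*=\mathcal G(|\xi-Z(u_\theta)|^2)/\mathcal G(|\xi|^2).$$
Since $|\xi|^2=n+O_P(\sqrt n)$ and $N=o(\sqrt n)$,
$$\mathcal G(|\xi|^2+y)/\mathcal G(|\xi|^2)=(1+o_P(1))e^{-y/2}\quad\text{uniformly in }|y|\le CN.$$
By (A.4), $L^*/L\to1$ uniformly on $A$, in probability. By (A.5) and monotonicity, $L^*\le2e^{-M^2N/4}$ outside $E\cup A$, with probability tending to one.

For the set $E$, note that $\mathcal G(|\xi-Z(u_\theta)|^2)e^{|\xi|^2/2}$ has mean one. Stirling's formula gives $\mathcal G(|\xi|^2)e^{|\xi|^2/2}\ge1/n$ with probability tending to one. The earlier bound on $E$ therefore holds for $L^*$ with an extra factor $n$. So (ii) holds for $L^*$ with probability tending to one, and (iii) follows. ∎

We fix this $M$. By (iii), it suffices to prove the theorems for $\tilde\Pi_n$. We write $\tilde{\mathbb E}$ for integration against $\tilde\Pi_n$ and set
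$$\bar u=\tilde{\mathbb E}u_\theta,\qquad F(Z,\xi)=\log\int_AL\,d\Pi.$$
The function $F$ is convex in $\xi$, with gradient $\tilde{\mathbb E}Z(u_\theta)$.

### A.5 Proofs of the main results

#### Proof of Theorem 1

*Efficiency of the design.* Put $L_w=\exp\{\xi\cdot Z(w_\theta)-\frac12|Z(w_\theta)|^2\}$, which has mean one. Use (A.4), the orthogonality of $e_\tau$ and $w_\theta$, and Lemma A.1(ii) for $e_\tau$. W.o.p. on $A$,
$$\log L=-\tfrac n2\|e_\tau\|^2+\log L_w+o(N).$$
For deterministic $E\subset A$, Lemma A.2 and (A.2) give
$$\int_Ee^{-n\|e_\tau\|^2/2}d\Pi\le\exp\{-N\inf_EJ_n+o(N)\}. \tag{A.6}$$
By Markov's inequality with an extra factor $e^{\sqrt N}$, the same bound holds w.o.p. for $\int_EL\,d\Pi$.

Lemma A.5 now shows that $\tilde\Pi_n(J_n>J_*+\delta)\to0$ in probability for every $\delta>0$. Hence, for some deterministic $\epsilon_n\to0$, the set
$$A'=\{\theta\in A:J_n(\tau)\le J_*+\epsilon_n\}$$
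satisfies $\mathbb E\tilde\Pi_n(A')\to1$. Every sequence chosen from $A'$ is efficient, so Lemmas A.3 and A.4 hold uniformly over $A'$. This proves the first two limits, and also $\|e_\tau\|/r_n\to1$.

*The noise on $A'$.* Call a cell short if $h_j<\ell/(2\sup\psi)$. A short cell has $z_j<1/2$, so there are $o(1/\ell)$ of them, uniformly on $A'$. Write $w_\theta=w'+w''$, where $w''$ is the restriction of $w_\theta$ to the short cells. By the Cauchy–Schwarz inequality,
$$\|w'\|_V\le3\|w_\theta\|\Big(\sum_{I_j\text{ not short}}h_j^{-1}\Big)^{1/2}\le C.$$
Thus Lemma A.1(ii) applies to $e_\tau+w'$. The function $w''$ has $o(1/\ell)$ jumps, so Lemma A.1(i) applies to it with $k_n=o(N)$. Together they give, w.o.p.,
$$\sup_{A'}|\xi\cdot Z(u_\theta)|=o(N). \tag{A.7}$$

*The coefficients.* On $A'$ we now have
$$\log L=-\tfrac n2\|e_\tau\|^2-\tfrac n2\|w_\theta\|^2+o(N).$$
By (A.6) and Lemma A.3(ii), the integral of $L$ over $A'\cap\{\|w_\theta\|>\delta\ell\}$ is w.o.p. at most $\exp\{-(J_*+\delta^2/2-o(1))N\}$. Comparison with Lemma A.5 gives
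$$\|w_\theta\|=o_P(\ell), \tag{A.8}$$
which proves the third limit. ∎

#### Proof of Theorem 2

Given the regressors, $Z(u_\theta)$ is bounded on $A$. Gaussian integration by parts in $\xi$ gives $\mathbb E[\operatorname{tr}\nabla_\xi^2F]=\mathbb E[\xi\cdot\nabla_\xi F]$, that is,
$$\mathbb E\big[\tilde{\mathbb E}|Z(u_\theta)|^2-|\tilde{\mathbb E}Z(u_\theta)|^2\big]=\mathbb E\,\tilde{\mathbb E}[\xi\cdot Z(u_\theta)].$$
All the integrands are bounded by $n^C(1+|\xi|+\max_i\sup|B_i|)^2$, so the exceptional events in (A.4) and (A.7) contribute $o(1)$.

By (A.4), the left side equals $n\,\mathbb E\tilde{\mathbb E}\|u_\theta-\bar u\|^2+O(\log n)$. By (A.4) and (A.7), the right side is at most $o(N)+CN\,\mathbb E\tilde\Pi_n(A\setminus A')=o(N)$. Therefore
$$\mathbb E\,\tilde{\mathbb E}\|u_\theta-\bar u\|^2=o(\ell^2), \tag{A.9}$$
which proves the second limit.

For two draws, (A.8) and (A.9) give $\|e_\tau-e_{\tau'}\|=o_P(\ell)$. By (A.3), $\mathbb E_T[\Delta(1-\Delta)]\to0$ in probability. Lemma A.4(ii) then gives $R_\delta(\tau,\tau')\to1$. ∎

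#### Proof of Theorem 3

We first show that a slow deformation of time, which moves points by a multiple of their spacing, hardly changes $F$. For $\chi\in C_c^\infty(O)$ and large $n$, the map $\phi(x)=x+\ell\chi(x)$ is a diffeomorphism of $[0,1]$. The operator $Sf=\sqrt{\phi'}\,f\circ\phi$ is unitary. Hence $Z^S=Z\circ S$ has the same law as $Z$ and is independent of $\xi$.

**Lemma A.6.** *W.o.p., $|F(Z^S,\xi)-F(Z,\xi)|\le C\log n$.*

*Proof.* We use only that $\phi$ is the identity outside a compact set $H\subset O$ and that $\|\phi-\mathrm{id}\|_{C^2}=O(\ell)$. The function $\omega=g_0-g_0\circ\phi$ vanishes outside $H$. Since $b$ is Lipschitz on $[v_0,1]$, it satisfies $\omega'=(b\circ\phi)\phi'-b=O(\ell)$.

*A change of parameters.* For $\theta\in A$, define $\theta^\phi$ by
$$x_j^\phi=\phi^{-1}(x_j),\qquad g_{\theta^\phi}=g_\theta\circ\phi+P_{\tau^\phi}\omega.$$
This map is injective. It translates $\gamma$ by a vector that depends only on $\tau$, and $\sum_j|\gamma_j^\phi-\gamma_j|\le2\|\omega\|_V=O(\ell)$. Its Jacobian is therefore
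$$\prod_j(\phi^{-1})'(x_j)=e^{O(p\ell)}=e^{O(1)}.$$
By (A.1), it changes the log prior density by $O(1+p\ell+\ell|\gamma|^2)=O(\log n)$.

*The change in likelihood.* The remainder $\varrho=u_{\theta^\phi}-Su_\theta$ equals
$$(1-\sqrt{\phi'})\,u_\theta\circ\phi-(\omega-P_{\tau^\phi}\omega).$$
The first term has norm $O(\ell^2)$. The second is supported on the cells $\phi^{-1}(I_j)$ with $I_j\cap H\ne\emptyset$, and the last cell is not among them. By Lemma A.3(i), its squared norm is at most $C\ell^2\sum_{I_j\cap H\ne\emptyset}h_j^3\le C\ell^4$. Thus $\|\varrho\|\le C\ell^2$.

The functions $u_{\theta^\phi}$, $Su_\theta$ and their differences satisfy Lemma A.1(i) with $k_n=CN$. So, w.o.p. on $A$,
$$\log L(\theta^\phi;Z)-\log L(\theta;Z^S)=\xi\cdot Z(\varrho)-Z(\varrho)\cdot Z(u_{\theta^\phi})+\tfrac12|Z(\varrho)|^2=O(n\ell^3),$$
and $n\ell^3=\log n$.

*Integration.* Changing variables and using Lemma A.5(i)–(ii), we get w.o.p.
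$$e^{F(Z^S,\xi)}\le n^C\int L\,d\Pi\le2n^Ce^{F(Z,\xi)}.$$
The reverse inequality is the same statement for $\phi^{-1}$ and $Z^S$. ∎

*From $F$ to the posterior mean.* Let $f=f_n$ be deterministic and real, with $\|f\|\le1$. By Lemma A.1(i), w.o.p.,
$$\partial_fF(Z,\xi):=Z(f)\cdot\nabla_\xi F(Z,\xi)=n\langle f,\bar u\rangle+O(n\ell^2).$$
Put $h=n^{-3/5}$ and $\xi'=\xi+hZ(Sf)$. The shift has length $O_P(n^{-1/10})$, so the laws of $(Z,\xi')$ and $(Z,\xi)$ are at total variation distance $o(1)$. In particular, the bound of Lemma A.6 holds at $\xi'$ with probability tending to one. When it holds at both $\xi$ and $\xi'$, convexity gives
$$\begin{aligned}h\,\partial_fF(Z^S,\xi)&\le F(Z^S,\xi')-F(Z^S,\xi)\\&\le F(Z,\xi')-F(Z,\xi)+C\log n\\&\le h\,\partial_{Sf}F(Z,\xi')+C\log n.\end{aligned}$$
We have $h^{-1}\log n=o(n\ell)$, and $(Z^S,\xi)$ has the law of $(Z,\xi)$. Hence, for every $\delta>0$,
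$$\mathbb P(\langle f,\bar u\rangle>2\delta\ell)\le\mathbb P(\langle Sf,\bar u\rangle>\delta\ell)+o(1). \tag{A.10}$$

*No alignment with a fixed design.* Fix an efficient sequence $\tau'$ and an integer $k\ge1$. The complex functions
$$f_m(x)=\zeta(x)\exp\{2\pi i(k\Phi_{\tau'}(x)+m\,\nu[0,x])\},\qquad m=0,1,2,\dots,$$
are orthonormal. We write $\langle f_m,\bar u\rangle=\int f_m\bar u$.

We have $S\zeta\to\zeta$ in $L^2$ and $Q_n\circ\phi-Q_n\to\chi\psi$ uniformly. Lemma A.4(i) therefore gives
$$\|Sf_0-e^{2\pi ik\chi\psi}f_0\|\to0.$$
Given $m$, choose $\chi\in C_c^\infty(O)$ so that $k\chi\psi$ is close to $m\,\nu[0,\cdot]$ in $\nu$-measure. We can thereby ensure that $\|Sf_0-f_m\|\le\delta/(2M)$ for large $n$. Recall that $\|\bar u\|\le M\ell$. For $c\in\{\pm1,\pm i\}$, applying (A.10) to $\operatorname{Re}(cf_0)$ yields
$$\mathbb P(\operatorname{Re}\langle cf_0,\bar u\rangle>2\delta\ell)\le\mathbb P(|\langle f_m,\bar u\rangle|>\delta\ell/2)+o(1).$$
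By Bessel's inequality, at most $4M^2/\delta^2$ of the events on the right occur simultaneously. Average over $m=1,\dots,m_0$, let $n\to\infty$, and then let $m_0\to\infty$. This shows that $\langle f_0,\bar u\rangle=o_P(\ell)$.

By (A.8) and (A.9), also $\langle f_0,e_\tau\rangle=o_P(\ell)$ for a posterior draw. On the other hand, Lemmas A.3(iii) and A.4(iii) give
$$\frac{\langle f_0,e_\tau\rangle}{\sqrt{12}\,r_n}=\int e^{2\pi ik\Phi_{\tau'}}(\Phi_\tau-\tfrac12)\,d\nu+o_P(1)=\frac{\mathbb E_Te^{2\pi ik\Delta}}{2\pi ik}+o_P(1).$$
Thus $\mathbb E_Te^{2\pi ik\Delta}\to0$ in probability for each $k\ge1$.

*The second sample.* The efficient sequence $\tau'$ was arbitrary, so this convergence in probability is uniform over deterministic designs from $A'$. The draw $\theta^*$ is independent of $\theta$ and belongs to $A'$ with probability tending to one. Conditioning on it, we may take $\tau'=\tau^*$.

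By Weyl's criterion, the law of $\Delta$ under $T\sim\nu$ then converges weakly, in probability, to $\mathcal U[0,1]$. Lemma A.4(ii) gives $R_\delta(\tau,\tau^*)\to2\delta$. Since $\int_0^1y(1-y)\,dy=1/6$, equation (A.3) gives $\langle e_\tau,e_{\tau^*}\rangle=o_P(r_n^2)$. By (A.8) and (A.9), the same holds for the errors of the two posterior means. ∎

#### Proof of Corollary 4

(i) By Theorem 2, choose $\delta_n\to0$ so slowly that $\mathbb ER_{\delta_n}(\tau,\tau')\ge1-\delta_n^2$. Consider the intervals $\{t:|Q_n(t)-Q_n(t_j)|\le\delta_n\}$. Given the data and $\tau$, the mean of $1-R_{\delta_n}(\tau,\tau')$ is the average posterior probability that one of these intervals contains no impact point.

Discard the intervals for which this probability exceeds $\delta_n$. By Markov's inequality their expected proportion is at most $\delta_n$. Discard also the $o_P(p_n)$ intervals whose centers border a cell with $z_j<1/2$. The remaining intervals are disjoint for large $n$. At most $pR_{\delta_n}(\tau,\tau^*)$ of them meet $\tau^*$, and this is $o_P(p_n)$ by Theorem 3.

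(ii) If no $x_j$ lies within a small distance $h$ of $v(s_k)$, then $g_\theta$ is constant on that neighborhood while $g_0$ jumps at its center. Hence $\|u_\theta\|^2\ge ch$, and Theorem 1 applies.

(iii) By Theorems 1 and 2, the radius is $o_P(r_n)$, whereas $\|\hat\mu_n-\mu_0\|/r_n\to1$ in probability.

(iv) Each of the $k$ errors has squared norm $(1+o_P(1))r_{\lfloor n/k\rfloor}^2=(1+o_P(1))k^{2/3}r_n^2$. By Theorem 3 their pairwise inner products are $o_P(r_n^2)$. Their average therefore has squared norm $(1+o_P(1))k^{-1/3}r_n^2$. ∎
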